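# An Inverse Theorem for Higher-Order Flow Matching on Ahlfors-Regular Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a converse to manifold-based guarantees for flow matching. The data law is assumed only to be compactly supported and Ahlfors regular of some real dimension $d$, so fractals and singular sets are allowed. The sampler follows the exact flow to noise level $h$ and finishes with one Taylor step of order $K$. The best exponent of $h$ that holds in every Wasserstein distance $W_p$, $p<\infty$, is exactly $1+b$ with $b=\min\{K,\beta^\star\}$. Here $\beta^\star$ is the supremum of those $\beta$ for which the data have a $C^\beta$ density on a closed $C^{1+\beta}$ manifold, and $\beta^\star=0$ if there is no such $\beta$. For $d>2$, we then train the sampler on $n$ samples by exact minimization of the empirical loss. With any deterministic, slowly changing choice of $h$, its learning exponent, again over all $W_p$, is at most $(1+b)/(2b+d)$. Equality holds when $b>0$ and the support is connected. Thus, in this model, beating the memorization exponent $1/d$ requires the data to lie on a manifold.

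## 1. Introduction

This paper asks which distributions flow matching (Lipman et al., 2023) can learn faster than by copying its training set. Statistical theory usually starts from the *manifold hypothesis*, that the data have a smooth density on a smooth low-dimensional manifold, and derives rates from it. Such results do not say whether the hypothesis is needed. Low intrinsic dimension alone might suffice.

Pi et al. (2026) treat data on a linear subspace. They split the velocity of every order into a tangent part and a linear normal part, and obtain rates governed by the subspace dimension. They leave two questions open: what happens beyond linear subspaces, and what statistical advantage a higher order $K$ brings.

We answer both for one basic sampler, which ends the exact flow with a single order-$K$ Taylor step. We assume that the data have an intrinsic dimension, in the sense of Ahlfors regularity, and make no other geometric assumption. The manifold and its smoothness are then deduced from the rate.

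**Contributions.** There are three results.

- **Inverse Theorem.** Suppose the final step has $W_p$ error $O(h^{1+\beta})$ for one $p>d/\beta$. Then $d$ is an integer, and for every $\gamma<\beta-d/p$ the data have a $C^\gamma$ density on a closed embedded $C^{1+\gamma}$ manifold (Theorem 3.1).
- **Exact Order.** When accuracy is required in all $W_p$, the order of the final step is $1+\min\{K,\beta^\star\}$ for every Ahlfors-regular law (Theorem 3.3).
- **Statistical Value of the Order.** For $d>2$, we bound the learning exponent of the empirical sampler at each individual law, over all $W_p$ and all admissible stopping levels. The bound is attained on connected manifolds with $\beta^\star>0$ (Theorem 4.1).

**Organization.** Section 2 defines the sampler and the data class. Section 3 treats the population flow and Section 4 the empirical flow. Section 5 discusses limitations. Proofs are in the supplement.

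### 1.1. Related Work

**Rates under Geometric Assumptions.** For $d\ge3$, Divol (2022) establishes the minimax Wasserstein rate $n^{-(1+\beta)/(2\beta+d)}$ on unknown smooth manifolds. Diffusion models have been analyzed on subspaces (Chen et al., 2023) and on manifolds (Tang & Yang, 2024; Azangulov et al., 2024; Z. Zhang et al., 2026). Chakraborty et al. (2026) obtain flow matching bounds in terms of an intrinsic dimension. These works pass from structure to rates. A minimax lower bound concerns the worst member of a class, so it does not identify the individual laws that are learned quickly.

**Final Steps and Higher Order.** Su et al. (2025) develop higher-order flow matching. The Taylor step used here is that of Dockhorn et al. (2022), and Liang (2025) studies higher-order denoisers on the line. Wan et al. (2024) analyze the terminal behavior of the exact flow. The closest results take $K=1$ and assume a manifold. Lyu et al. (2025) show that denoising the stopped empirical flow has $W_1$ error $\widetilde O(n^{-2/(d+4)})$, with constants free of the ambient dimension. S. Zhang (2026) shows that the population denoising error is quadratic in the noise level.

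**Inverse Theorems and Regularity of Measures.** Reading smoothness from approximation rates goes back to Bernstein (see DeVore & Lorentz, 1993). Its statistical form is the theory of maxisets (Kerkyacharian & Picard, 2002). In both, the underlying domain is known. Tolsa (2015) and Azzam et al. (2020) relate rectifiability to transport distances from flat measures. We borrow blow-up analysis from Preiss (1987), and the passage from polynomial flatness to a graph from David et al. (2001). Comparison with local polynomial patches follows Aamari & Levrard (2019).

**What Is New.** To our knowledge, this is the first result that deduces a closed smooth manifold, with its degree of smoothness, from the convergence rate of a generative sampler. The main new ingredient is a rigidity theorem for the order-$K$ step (Proposition B.4).

## 2. Background

### 2.1. Flow Matching in Noise-Level Form

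Let $P$ be a compactly supported law on $\mathbb R^D$ with support $S$. Divide an affine path $\mu_tX_1+\sigma_tX_0$ by $\mu_t$ and use $s=\sigma_t/\mu_t$ as time. The path becomes $Y+sZ$, with $Y\sim P$ and $Z\sim N(0,I_D)$ independent.

Let $\varphi_s$ be the density of $sZ$, let $q_s=P*\varphi_s$, and let $m(x,s)=\mathbb E[Y\mid Y+sZ=x]$. The flow is

$$x'(s)=\frac{x(s)-m(x(s),s)}{s},\qquad x(s)\sim q_s. \tag{1}$$

Jensen's inequality gives $\|x'(s)\|_{L^p}\le\|Z\|_{L^p}$. So the endpoint $x(0)$ exists almost surely and has law $P$.

### 2.2. The Order-$K$ Sampler

Fix $K\ge1$. For the trajectory through $x$ at level $h$, set

$$T_h(x)=T^{[K]}_h(x):=\sum_{j=0}^K\frac{(-h)^j}{j!}x^{(j)}(h),\qquad Q_h:=(T_h)_\#q_h. \tag{2}$$

For $K=1$ this is the usual final denoising step $T_h=m(\cdot,h)$.

The $x^{(j)}$ are total derivatives, as in equation (13) of Pi et al. (2026). They differ from the regressed conditional targets in their equation (14). For the path $Y+sZ$, those targets vanish when $j\ge2$, so they reproduce the case $K=1$.

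Given i.i.d. samples $Y_1,\dots,Y_n$ with empirical law $P_n$, the unconstrained minimizer of the empirical flow matching loss is the field (1) built from $P_n$. Let $T_{n,h}$ be its Taylor step. The learned law is

$$\widehat Q_{n,h}:=(T_{n,h})_\#(P_n*\varphi_h).$$

A deterministic sequence $h_n>0$ is **admissible** if $h_n\to0$ and $h_{n+1}/h_n\to1$. Every power $n^{-a}$ with $a>0$ is admissible.

### 2.3. Intrinsic Dimension Assumption

**Assumption 2.1** (Ahlfors Regularity). *There are real numbers $d>0$ and $C_0\ge1$ such that*

$$P(B(x,r))\le C_0r^d\quad(x\in\mathbb R^D,\ r>0),\qquad P(B(y,r))\ge C_0^{-1}r^d\quad(y\in S,\ r\le1). \tag{3}$$

This includes densities bounded above and below on compact manifolds, with or without boundary. It also includes finite unions of these of one dimension, and the natural measures on self-similar Cantor sets and snowflakes.

**Definition 2.1** (Manifold Smoothness). *Let $\beta^\star\in[0,\infty]$ be the supremum of all $\beta>0$ such that $S$ is an embedded $d$-dimensional $C^{1+\beta}$ submanifold without boundary and $P$ has a $C^\beta$ density on it. Set $\beta^\star=0$ if no such $\beta$ exists. Put $b:=\min\{K,\beta^\star\}$.*

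## 3. From Accuracy to Geometry

### 3.1. The Inverse Theorem

**Theorem 3.1** (Accuracy Forces a Smooth Manifold). *Assume Assumption 2.1. Let $1\le p<\infty$ and $\beta>d/p$. If*

$$W_p(Q_h,P)=O(h^{1+\beta})$$

*along an admissible sequence, then $d$ is an integer and $\beta^\star\ge\beta-d/p$.*

*Proof Sketch.* Magnify $P$ at any point of $S$. The error vanishes in the limit, so the step reproduces the limiting measure exactly at every noise level. We show that such a measure is uniform on a plane. Near a plane, the output at level $h$ is close to a graph that is smooth at scale $h$. Since this output approximates $P$ to well below scale $h$, flatness improves at smaller scales. Iteration gives a manifold, and a Bernstein-type argument gives its smoothness. Section B has the details. □

In fractional dimension, the obstruction already appears in $W_1$.

**Proposition 3.2** (Fractional Dimension). *Under Assumption 2.1 with $d\notin\mathbb N$, there is $c>0$ such that $W_1(Q_h,P)\ge ch$ for all small $h$.*

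*Proof.* See Section B.3. □

### 3.2. The Exact Order

**Theorem 3.3** (Order of the Final Step). *Under Assumption 2.1,*

$$\sup\{r:\ W_p(Q_h,P)=O(h^r)\text{ as }h\to0\text{ for every }p<\infty\}=1+\min\{K,\beta^\star\}.$$

*The same holds if $h$ is restricted to an admissible sequence. It also holds if $W_p(Q_h,P)$ is replaced by the pathwise error $\|x(0)-T_h(x(h))\|_{L^p}$.*

*Proof.* See Section C. □

**Remark 3.1** (Two Limits on the Order). The data impose the limit $1+\beta^\star$. Curvature imposes the limit $K+1$, and every closed manifold is curved somewhere.

## 4. Main Statistical Results

**Proof Strategy.** The step acts locally, so it cannot remove sampling fluctuations at scales well above $h$. A fast rate therefore requires $h$ to be large. At such $h$ the empirical step is close to the population step, and Theorem 3.3 applies.

**Definition 4.1** (Learning Exponent). *Let $R_{n,p}(h):=(\mathbb E\,W_p^p(\widehat Q_{n,h},P))^{1/p}$. Define $\rho_K(P)$ as the supremum of all $\rho$ for which some admissible sequence satisfies $R_{n,p}(h_n)=O(n^{-\rho})$ for every $p<\infty$. The sequence may depend on $P$.*

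**Theorem 4.1** (Learning Exponent at Each Distribution). *Assume Assumption 2.1 with $d>2$.*

1. *We have $\rho_K(P)\le\dfrac{1+b}{2b+d}$.*
2. *Equality holds if $\beta^\star>0$ and $S$ is connected.*
3. *Let $\beta>0$ and $h_n=n^{-1/(2\beta+d)}$. If $R_{n,p}(h_n)=O(n^{-(1+\beta)/(2\beta+d)})$ for a single $p\ge1$ with $p>d/\beta$, then $\beta^\star\ge\beta-d/p$.*

*Proof.* See Section D. □

**Remark 4.1** (Necessity of the Manifold Hypothesis). By (3), any law on $n$ points is at distance at least $cn^{-1/d}$ from $P$. For connected $S$ and $d>2$, Theorem 4.1 says that $\rho_K(P)>1/d$ if and only if $\beta^\star>0$.

**Remark 4.2** (What Order $K$ Buys). In the setting of part 2, order $K+1$ has a better exponent than order $K$ exactly when $\beta^\star>K$. For $C^\infty$ data the exponent is $(K+1)/(2K+d)$, which rises from $2/(d+2)$ toward $1/2$.

## 5. Conclusion and Discussion

For Ahlfors-regular data and the sampler (2), manifold smoothness is both necessary and sufficient for a fast polynomial rate in all $W_p$. The order of the sampler sets how much of that smoothness it can use.

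**Limitations.** The exact formulas require accuracy for every finite $p$, so they are sensitive to a single singular point. For one fixed $p$ we lose $d/p$ derivatives, and Theorem 3.1 says nothing when $\beta\le d/p$. We determine exponents only, and constants depend on $P$ and $D$. We do not treat regularized networks, data-dependent stopping levels, or discretization before the last step.

## Impact Statement

The results are mathematical and involve no data collection or deployed system.

---

# Supplementary Material

## A. Supplementary Background: The Taylor Step

Write $B_r=B(0,r)$. Constants $c,C$ may change between occurrences. They depend on $d,D,K,C_0$ and on fixed indices such as $p$. In Sections C and D they may also depend on $P$. Convergence of measures means vague convergence.

Let $\mathcal R$ be the class of nonzero Radon measures satisfying (3). For $\nu\in\mathcal R$, define $S,q_s,m,T_s$ as for $P$, and set

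$$T:=T_1,\qquad \mathcal Q\nu:=T_\#q_1,\qquad \nu_{y,t}(E):=t^{-d}\nu(y+tE),$$

$$F_r(\nu,\nu'):=\sup\Big\{\Big|\int\Phi\,d(\nu-\nu')\Big|:\ \operatorname{Lip}\Phi\le1,\ \operatorname{supp}\Phi\subset \overline{B_r}\Big\}.$$

We use the following standard facts.

- If $y\in S$ and $t\le1$, then $\nu_{y,t}\in\mathcal R$. The construction (2) commutes with this rescaling.
- The members of $\mathcal R$ with $0\in S$ form a compact set. In it, convergence is equivalent to convergence in every $F_r$, and it implies local Hausdorff convergence of supports.

A **flat** measure is $\theta\mathcal H^d|_V$, with $\theta>0$ and $V$ a linear $d$-plane.

Let $\mathcal D=s\partial_s+(x-m)\cdot\nabla$, which is $s\,d/ds$ along trajectories. Differentiating (2) gives

$$T^{[1]}=m,\qquad T^{[j]}=(1-\mathcal D/j)\,T^{[j-1]}. \tag{4}$$

**Lemma A.1** (Basic Properties). *Let $M_j(x,s)$ be the $j$-th moment tensor of $\zeta=(x-y)/s$ under the posterior $\varphi_s(x-y)\nu(dy)/q_s(x)$.*

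1. *The quantities $(T_s(x)-x)/s$ and $s^{j-1}\nabla^jT_s$, $j\ge1$, are universal polynomials in finitely many $M_i$. This also holds for empirical measures. The map $T_s$ is real analytic.*
2. *If $\nu$ is carried by an affine plane, then $T_s$ is the projection onto that plane followed by the step computed inside it. If $\nu$ is flat, then $T_s$ is the projection.*
3. *For $\nu\in\mathcal R$ and $\tau=\operatorname{dist}(x,S)$,*
$$|T(x)-x|+|\nabla^jT(x)|\le C(1+\tau)^C\ \ (j\ge1),\qquad |\nabla^jq_1|\le C\ \ (j\ge0),\qquad q_1(x)\ge ce^{-(\tau+1)^2/2}.$$
4. *For $\nu\in\mathcal R$, $r\ge1$ and $R\ge0$,*
$$(\nu\otimes\varphi_1)\{(y,z):T(y+z)\in B_r,\ |z|\ge R\}\le Cr^de^{-R^2/3}. \tag{5}$$
*Moreover, $\mathcal Q$ is continuous on $\{\nu\in\mathcal R:0\in S\}$.*

*Proof.* (1) We have $\mathcal D\zeta=M_1-\zeta$ and $s\nabla\zeta=I$. The posterior weight is proportional to $e^{-|\zeta|^2/2}$. So $\mathcal D$ and $s\nabla$ send moments to polynomials in moments. Now use (4). Gaussian convolutions are analytic.

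(2) The posterior depends only on the projection of $x$, and the normal coordinate of a trajectory is linear in $s$. This is the velocity decomposition of Pi et al. (2026, Theorem 3.1). For a flat measure, the tangent velocity vanishes by symmetry.

(3) The lower bound in (3) gives the lower bound on $q_1$. The upper bound in (3) bounds the derivatives of $q_1$, and it also gives

$$\int_{|\zeta|\ge2(\tau+1)}|\zeta|^je^{-|\zeta|^2/2}\,d\nu\le Ce^{-(\tau+1)^2}.$$

Hence $|M_j|\le C(1+\tau)^j$, and part 1 applies.

(4) For $y\in S$, part 3 gives $|T(y+z)-y|\le C(1+|z|)^C$. Integrating first in $y$ gives (5). Under convergence of measures, $T$ and $q_1$ converge locally uniformly, and (5) controls the rest. □

Two sets are *$\varepsilon$-close in a ball* if each point of either set that lies in the ball is within $\varepsilon$ of the other set.

**Lemma A.2** (Stability Near a Plane). *Let $\nu,\nu'\in\mathcal R$ have steps $T,T'$, and let $R\ge10$. Suppose both supports are $1/R$-close in $B_{R^2}$ to a linear plane $V$. Then*

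$$\|T-T'\|_{C^1(B_R)}\le CR^C\big(F_{R^2}(\nu,\nu')+e^{-R^2}\big).$$

*Proof.* Split coordinates along $V$ and $V^\perp$. For $|x|\le R$, the posterior moments are ratios of integrals of polynomials against

$$\exp\big(-|x_\parallel-y_\parallel|^2/2+x_\perp\cdot y_\perp-|y_\perp|^2/2\big).$$

The denominator is at least $c$, since both supports pass within $1/R$ of $x_\parallel$. For $|y|\ge R^2/2$ the weight is at most $e^{-|y|^2/4}$, so cutting off the integrand at $B_{R^2}$ costs at most $CR^Ce^{-R^2}$. We may then insert a cutoff to $|y_\perp|\le2/R$ without changing either integral. The resulting integrands are $CR^C$-Lipschitz. Lemma A.1(1) finishes the proof. □

**Lemma A.3** (Expansion on a Smooth Patch). *Suppose that, near $y_0$, the measure $\nu\in\mathcal R$ has a positive $C^\infty$ density on a $C^\infty$ manifold $\mathcal M$. Let $\pi$ be the nearest-point projection. The following hold for $x$ near $y_0$ and small $s$, with constants uniform over compact families of patches.*

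1. *$|T_s^{[K+1]}(x)-T_s^{[K]}(x)|\le Cs^{K+1}(1+\operatorname{dist}(x,\mathcal M)/s)^C$.*
2. *$T_s(x)=\pi(x)+s^2H(x,s)$, with $H$ smooth up to $s=0$. If $e$ is a unit normal at $y\in\mathcal M$ with shape operator $A_e$, then*
$$e\cdot H(y+\tau e,0)=\frac12\sum_{j\ge K}c_j\tau^{j-1}\operatorname{tr}A_e^j,\qquad c_j=\prod_{i=2}^K\Big(1-\frac{j+1}{i}\Big)\ne0. \tag{6}$$

*Proof.* Laplace's method, through the Morse lemma with parameters, gives

$$q_s(x)=s^{d-D}e^{-|x-\pi(x)|^2/2s^2}a(x,s).$$

Here $a>0$ is smooth up to $s=0$, and $a(y+\tau e,0)=a(y,0)\det(I-\tau A_e)^{-1/2}$. Mass outside the patch contributes a term that vanishes to infinite order at $s=0$. Tweedie's formula gives $m=\pi+s^2H^{[1]}$ with $H^{[1]}=\nabla\log a$.

Put $\xi=(x-\pi(x))/s$. Since $\nabla\pi(x)\xi=0$, trajectories satisfy

$$x'=\xi-sH^{[1]},\qquad \xi'=-(I-\nabla\pi)H^{[1]}.$$

So every $x^{(j)}$ is a polynomial in $\xi$ whose coefficients are smooth in $(x,s)$. This proves part 1.

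For part 2, note that $\mathcal D\pi=-s^2\nabla\pi\,H^{[1]}$ is tangent at $\pi(x)$. By (4), passing from order $i-1$ to order $i$ therefore applies $1-(2+\tau\partial_\tau)/i$ to $e\cdot H(y+\tau e,0)$. The starting value is

$$\partial_\tau\log a=\tfrac12\sum_{j\ge1}\tau^{j-1}\operatorname{tr}A_e^j.$$

These operators remove exactly the terms with $j<K$. □

## B. Proof of Theorem 3.1

Section B.1 proves regularity near a flat blow-up. Section B.2 shows that every blow-up is flat. Section B.3 combines the two.

### B.1. Local Regularity

In this subsection $d$ is an integer and $\alpha$ is small. Call $\nu\in\mathcal R$ with $0\in S$ **$\alpha$-flat** if

$$F_{1/\alpha}(\nu,\theta\mathcal H^d|_W)\le\alpha^N$$

for some flat measure. Here $N$ is a large constant.

Testing with tent functions shows that $\theta\asymp1$ and, for $N\ge d+2$, that $S$ and $W$ are $\alpha$-close in $B_{1/(2\alpha)}$. Let $\Pi_W$ be the projection onto $W$. By Lemma A.2 we can fix $N$ so that also

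$$\|T-\Pi_W\|_{C^1(B_{\alpha^{-1/3}})}\le\alpha. \tag{7}$$

**Lemma B.1** (Smooth Model of the Output). *Let $\nu$ be $\alpha$-flat with plane $W$. Let $V$ be a linear $d$-plane at angle at most $1/100$ from $W$, and use coordinates $(u,x_\perp)\in V\times V^\perp$. For $1\le R\le\log^2(1/\alpha)$, there is a measure $\lambda$ on $\{|u|<2\}$, carried by the $\alpha$-neighborhood of $W$, with these properties.*

1. *$F_1(\mathcal Q\nu,\lambda)\le Ce^{-R^2/3}$.*
2. *Under $\lambda$, the coordinate $u$ has a density $f_*\ge c$. Both $f_*$ and the conditional mean $g_*(u)$ of $x_\perp$ have $C^j$ norm at most $C_jR^{C_j}$, for every $j$.*
3. *If $V=W$ and $F_1(\mathcal Q\nu,\nu)\le\eta$, then $|x_\perp-g_*(u)|\le C(\eta e^{CR^2})^c$ for $\lambda$-almost every point with $|u|\le1/2$.*

*Proof.* Write source points as $w+z\in W\oplus W^\perp$, with $|w|<3$ and $|z|<R+1$. By (7), for each $z$ the map $w\mapsto\Pi_VT(w+z)$ is injective and covers $\{|u|<2\}$. Let $w(u,z)$ be its inverse. Set

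$$J(u,z)=q_1(w(u,z)+z)\,|\det\nabla_uw|,\qquad G(u,z)=\Pi_{V^\perp}T(w(u,z)+z).$$

Let $\lambda$ be the image of $J\,du\,dz$ under $(u,z)\mapsto(u,G)$. Then $f_*=\int J\,dz$ and $g_*=f_*^{-1}\int GJ\,dz$. Part 2 follows from Lemma A.1(3).

Suppose $y\in S$, $|z_0|\le R$ and $T(y+z_0)\in B_1$. Then $|y|\le CR^C$, so (7) and the closeness of $S$ to $W$ place $y+z_0$ in the source region above. Part 1 now follows from (5).

For part 3, consider an image point in $B_{3/4}$ at distance $r$ from $S$. We have $r\le2\alpha$. Test with the tent of radius $r$ at that point. Since $T$ is 2-Lipschitz and $q_1\ge ce^{-CR^2}$ near the source region, we get $\eta\ge cr^{D+1}e^{-CR^2}$. So all these image points lie within

$$\varepsilon:=C(\eta e^{CR^2})^{1/(D+1)}$$

of $S$. We may assume $\varepsilon<1/4$.

Now suppose $G(u_0,z)-G(u_0,z')=\tau e$, with $|u_0|\le1/2$, $\tau>0$ and $|e|=1$. The function $G$ is 1-Lipschitz in $u$. By the intermediate value theorem, for each $|u-u_0|\le\tau/4$ the values of $e\cdot G(u,\cdot)$ fill an interval of length $\tau/2$. So the image projects onto a subset of $V\oplus\mathbb Re$ of volume at least $c\tau^{d+1}$.

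On the other hand, $S\cap B_1$ is covered by $C\varepsilon^{-d}$ balls of radius $\varepsilon$, so this volume is at most $C\varepsilon$. Thus $\tau\le C\varepsilon^{1/(d+1)}$, which proves part 3. □

**Lemma B.2** (Improvement of Flatness). *There are constants $N_1,N_2$ with the following property. If $\nu$ is $\alpha$-flat and $F_1(\mathcal Q\nu,\nu)\le\alpha^{N_2}$, then $\nu_{0,\delta}$ is $\alpha^2$-flat for every $\delta\in[\alpha^{3N_1},\alpha^{N_1}]$.*

*Proof.* Put $N_1=2N+2d+5$ and $N_3=(d+1)\big(3N_1(d+1)+2N+1\big)$. Apply Lemma B.1 with $V=W$ and $R^2=3(N_3+1)\log(1/\alpha)$. Let $\lambda_*$ be the image of $f_*\,du$ on the graph of $g_*$. For $N_2$ large, parts 1 and 3 give

$$F_{1/2}(\nu,\lambda_*)\le\alpha^{N_3}.$$

Since $0\in S$, a tent function at the origin gives $|g_*(0)|\le CR^C\alpha^{N_3/(d+1)}$.

Let $\omega$ be the image of $f_*(0)\,du$ on the graph of the linear map $\nabla g_*(0)$. This is a flat measure. Taylor's formula gives, for $r\le1/2$,

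$$F_r(\nu,\omega)\le CR^C\big(r^{d+2}+\alpha^{N_3/(d+1)}\big).$$

Taking $r=\delta\alpha^{-2}$ and rescaling,

$$F_{\alpha^{-2}}(\nu_{0,\delta},\omega)\le CR^C\big(\delta\alpha^{-2d-4}+\delta^{-d-1}\alpha^{N_3/(d+1)}\big)\le CR^C\alpha^{2N+1}\le\alpha^{2N}.\qquad\square$$

**Proposition B.3** (Local Regularity). *Let $\nu_j\in\mathcal R$, with $0\in\operatorname{supp}\nu_j$, converge to a flat measure. Let $\gamma>0$ and $\varepsilon_j\to0$. Suppose that*

$$F_1\big(\mathcal Q((\nu_j)_{y,h}),(\nu_j)_{y,h}\big)\le\varepsilon_jh^\gamma$$

*for all $y\in\operatorname{supp}\nu_j$ and all $h$ in a set $\Sigma_j\subset(0,1]$ that meets $[t,2t]$ for every $t\le1/2$.*

*Then, for large $j$ and every $0<\gamma'<\gamma$, the measure $\nu_j$ has near $0$ a positive $C^{\gamma'}$ density on a $C^{1+\gamma'}$ manifold without boundary. If $\varepsilon_j=0$, both are $C^\infty$.*

*Proof.* Write $\nu=\nu_j$, and let $V$ be the limiting plane.

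**Step 1: Polynomial flatness.** Choose $\kappa>0$ with $\kappa N_1\le1/4$ and $\kappa N_2\le\gamma$. Then choose $\alpha_0$ small and set $\alpha(t)=\alpha_0t^\kappa$. We claim that, for large $j$, the measure $\nu_{y,t}$ is $\alpha(t)$-flat for all $y\in S\cap B_1$ and $t\le1$.

Fix $t_0$ so that $t\alpha(t)^{-N_1}\le1/2$ for $t\le t_0$. For $t\ge t_0$, the claim follows from convergence. For smaller $t$ we use induction over dyadic ranges. Choose $h\in\Sigma_j$ between $t\alpha(t)^{-N_1}$ and twice that number. Then $h\ge2t$ and $\alpha(t)\le\alpha(h)\le2\alpha(t)^{3/4}$. Hence

$$\alpha(h)^2\le\alpha(t),\qquad t/h\in[\alpha(h)^{3N_1},\alpha(h)^{N_1}].$$

Also $\varepsilon_jh^\gamma\le\alpha(h)^{N_2}$ for large $j$. Lemma B.2, applied to $\nu_{y,h}$, completes the induction.

**Step 2: A graph.** The planes at scales $t$ and $t/2$ differ by an angle at most $C\alpha(t)$. Summing over scales, all planes lie within angle $1/100$ of $V$ if $\alpha_0$ is small. For $y,y'\in S\cap\overline{B_{1/2}}$, flatness at scale $|y-y'|$ gives $|(y-y')_\perp|\le|y-y'|/10$. So this set is a Lipschitz graph over its projection $E\subset V$.

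If some $u\in V\cap B_{1/8}$ were missing from $E$, the largest ball around $u$ avoiding $E$ would touch $E$ below a point $y\in S\cap B_{1/3}$. This contradicts two-sided closeness to a plane at $y$ at small scales. So, near $0$, the measure $\nu$ is the image of $f(u)\,du$ on the graph of a Lipschitz function $g$, with $f\asymp1$.

**Step 3: Smoothness.** We use the wavelet criterion (Meyer, 1992, Chapter 6). Fix a sufficiently smooth, compactly supported wavelet basis and a non-integer $r>0$. If the $L^1$-normalized coefficients of a bounded function at scale $t$ are $O(t^r)$ throughout an open set, then the function is locally $C^r$ there.

Take a wavelet of scale $t$ based below $y\in S$, with $k$ vanishing moments. Fix a small $\varepsilon>0$ and choose $h\in\Sigma_j$ with $h\asymp t^{1-\varepsilon}$. Put $\delta=t/h$. Apply Lemma B.1 to $\nu_{y,h}$ with $R=\log(1/h)$. Then $F_1(\nu_{y,h},\lambda)\le Ch^\gamma$.

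Work in these rescaled coordinates, where the wavelet is $\psi(u/\delta)$. Test with cut-off versions of $\psi(u/\delta)$ and of $|x_\perp-g(u)|$. The second function vanishes on the support of $\nu_{y,h}$. We obtain

$$\Big|\int(f-f_*)\,\psi(u/\delta)\,du\Big|\le Ch^\gamma/\delta,\qquad \int_{|u|\le1/4}|g-g_*|\,du\le Ch^\gamma.$$

The normalized coefficients of $f_*$ and $g_*$ are at most $C\delta^kR^{C_k}$. So those of the rescaled $f$ and $g$ are at most

$$Ch^\gamma\delta^{-d-1}+C\delta^kR^{C_k}.$$

Undoing the rescaling multiplies the coefficient of $g$ by $h$. Choose $\varepsilon$ small and then $k$ large. The original coefficients are then $O(t^{\gamma'})$ for $f$ and $O(t^{1+\gamma'})$ for $g$. The density with respect to $\mathcal H^d$ is $f/\det(I+\nabla g^\top\nabla g)^{1/2}$, which is therefore $C^{\gamma'}$.

If $\varepsilon_j=0$, this step applies with every $\gamma$ on the same graph. □

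### B.2. Rigidity

Call $\nu\in\mathcal R$ **exact** if both bounds in (3) hold at all radii and $(T_s)_\#q_s=\nu$ for every $s>0$. Then $T_s(\mathbb R^D)\subset S$. By Lemma A.1(4), the exact measures with $0\in S$ form a compact set. This set is invariant under $\nu\mapsto\nu_{y,t}$ for all $y\in S$ and $t>0$.

**Proposition B.4** (Rigidity). *If $\nu$ is exact and $0\in S$, then $d$ is an integer and $\nu$ is flat.*

*Proof.* **Step 1: Integer dimension.** Let $k$ be the maximal rank of $\nabla T$. By the constant rank theorem, $\nu=T_\#q_1$ dominates $c\mathcal H^k$ on a piece $\mathcal M$ of a smooth $k$-manifold. The upper bound in (3) gives $k\ge d$. Since $\mathcal M\subset S$ and $S$ has Hausdorff dimension $d$, also $k\le d$. This step used only $\nu\in\mathcal R$ and $\mathcal Q\nu=\nu$.

**Step 2: The support lies in a plane.** On $\mathcal M$ we have $\nu\asymp\mathcal H^d$. By differentiation of measures, at almost every $y\in\mathcal M$ the blow-ups $\nu_{y,t}$ converge to a flat measure. Proposition B.3 shows that $\nu$ is a $C^\infty$ patch near such a point.

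Since $T_s(x)\in S$ for all $s$, the vector $H(x,0)$ of Lemma A.3 is tangent at $\pi(x)$. By (6), $\operatorname{tr}A_e^j=0$ for all $j\ge K$. Taking $j$ even gives $A_e=0$, so the patch lies in a $d$-plane. For small $s$, the analytic map $T_s$ sends an open set into this plane, and hence sends all of $\mathbb R^D$ there. So $\nu$ is carried by the plane.

By Lemma A.1(2) we may now assume $D=d$. Then $\nu=f\,dx$ with $c1_S\le f\le C1_S$ almost everywhere. For every ball $B$,

$$\int_Bq_s\le\nu(T_s(B))\le C\int_B|\det\nabla T_s|.$$

Thus $|\det\nabla T_s|\ge cq_s>0$, and $T_s$ is a local diffeomorphism.

**Step 3: The case $S=\mathbb R^d$.** Here $q_s\ge c$ and $|T_s(x)-x|\le Cs$. So $T_s$ is a proper local diffeomorphism of $\mathbb R^d$, hence a diffeomorphism. From $f\circ T_s=q_s/|\det\nabla T_s|$ and Lemma A.1(3), we get $|\nabla f|\le C/s$. Letting $s\to\infty$ shows that $\nu$ is flat.

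From now on suppose $S\ne\mathbb R^d$. We derive a contradiction.

**Step 4: The boundary is traced from far away.** Fix $s$. Let $\Omega\supset B_L$ be open, with $T_s$ proper on $\overline\Omega$. We claim that, for large $L$,

$$\operatorname{dist}\big(y,T_s(\partial\Omega)\big)\le r_L:=e^{-L^c}\qquad\text{for all }y\in\partial S\cap B_{1/2}. \tag{8}$$

By Lemma A.1(3) and (5), for a suitable $c$ the mass sent into $B_1$ from outside $B_L$ is less than $r_L^d/C_0\le\nu(B(y,r_L))$. So $T_s(\Omega)$ meets $B(y,r_L)$. If this ball missed $T_s(\partial\Omega)$, its intersection with $T_s(\Omega)$ would be open and closed in it. The ball would then lie in $S$, which contradicts $y\in\partial S$.

Take $s=1$ and $\Omega=B_L$, with $L$ a large power of $\log(1/t)$. The map $T$ is $CL^C$-Lipschitz on $\overline{B_L}$. So (8) covers $\partial S\cap B_{1/2}$ by $t^{1-d}\log^C(1/t)$ balls of radius $t$. The same holds in every ball of radius $1/2$ centered on $S$.

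**Step 5: Reduction to a planar face.** Set

$$u_t=1_S*\varphi_t,\qquad \mathsf P(t)=\int|\nabla u_t|\,e^{-|x|}dx,\qquad \Delta_t=|\nabla u_t|*\varphi_{\sqrt3t}-|\nabla u_{2t}|\ge0.$$

Let $\mathsf N(t)=t^{d-1}\sum_ye^{-|y|}$, summed over a maximal $2t$-separated subset of $\partial S$. We have $|\nabla u_t(x)|\le Ct^{-1}e^{-\operatorname{dist}(x,\partial S)^2/4t^2}$. With Step 4, this gives for small $t$

$$\mathsf P(t)+\mathsf P(2t)\le C\mathsf N(t)\le\log^C(1/t).$$

Moving the convolution onto the weight gives

$$\int\Delta_t\,e^{-|x|}dx\le(1+Ct)\mathsf P(t)-\mathsf P(2t).$$

Suppose $t^{1-d}\int_{B(y,t)}\Delta_t$ were bounded below by a positive constant over $y\in\partial S$ and $t\le1$. Then the last integral would be at least $c\mathsf N(t)$, and so $\mathsf P(t)\ge(1+c)\mathsf P(2t)$ for small $t$. Since $\mathsf P>0$, this contradicts the logarithmic bound.

So that quantity tends to zero along some sequence $(y_j,t_j)$. Pass to a limit $\nu'$ of $\nu_{y_j,t_j}$, and to a weak-* limit $u$ of the indicators of the supports. Then $\nu'$ is exact and its density is comparable to $u$.

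In the limit, equality holds in the triangle inequality that defines $\Delta_1$. As the Gaussian kernel is positive, all values of $\nabla(u*\varphi_1)$ are parallel. So $u$ depends on one coordinate only, and after a rotation $\operatorname{supp}\nu'=S_1\times\mathbb R^{d-1}$.

Moreover, $S_1\ne\mathbb R$. Otherwise $\nu'$ would be flat by Step 3, and Proposition B.3 would make $y_j$ an interior point of $S$. Blow up once more at an endpoint of a gap of $S_1$, and reflect if needed. We obtain an exact measure, again written $f\,dx$, with

$$S=S_1\times\mathbb R^{d-1},\qquad \min S_1=0,\qquad \int_0^rf(y_1,y')\,dy_1\ge cr \tag{9}$$

for all $r>0$ and almost every $y'$.

**Step 6: A planar face is impossible.** Write $x=(-L\tau,x')$ with $\tau>0$, and $y=(U/L,y')$. The posterior density of $(U,y')$ is proportional to

$$f(U/L,y')\exp\Big(-\frac{\tau U}{s^2}-\frac{U^2}{2L^2s^2}-\frac{|x'-y'|^2}{2s^2}\Big),\qquad U>0.$$

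Split $m=(m_1,m')$. By (9), the functions $Lm_1$ and $m'-x'$ are bounded together with all their derivatives in $(\tau,x',s)$. These bounds are uniform in $L\ge1$ and $x'$, and locally uniform in $(\tau,s)\in(0,\infty)^2$.

Along a sequence $L\to\infty$, the function $f(U/L,y')$ has a weak-* limit that obeys the same integral bound. Hence $(Lm_1,m')$ converges smoothly to an analytic map $(\bar m_1,\bar m')$. The limiting posterior density of $U$ is at most $C\tau/s^2$, so

$$\bar m_1\ge cs^2/\tau. \tag{10}$$

Also $\mathcal D$ converges to $\bar{\mathcal D}=s\partial_s+\tau\partial_\tau+(x'-\bar m')\cdot\nabla_{x'}$. By (4), the map $T_s$, with its first coordinate multiplied by $L$, converges to

$$(\Theta_1,\Theta')=\prod_{i=2}^K(1-\bar{\mathcal D}/i)\,(\bar m_1,\bar m').$$

Fix $\tau$ and $s$. Apply (8) to the slab $\Omega=\{-L\tau<x_1<a\}$, where $a\in S_1$ and $a\ge L\tau$. The displacement of $T_s$ is bounded on the slab, so $T_s$ is proper there. The face $\{x_1=a\}$ lies in $S$, so its image is far from the origin.

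Therefore each $(0,y')$ with $|y'|<1/2$ lies within $o(1/L)$ of $T_s(-L\tau,x')$ for some bounded $x'$. In the limit, $\Theta'(\tau,\cdot,s)$ maps the zero set of $\Theta_1(\tau,\cdot,s)$ onto a set containing a ball. So this zero set has positive measure, and analyticity gives $\Theta_1(\tau,\cdot,s)\equiv0$. For $d=1$ there is no variable $x'$, and the same conclusion is immediate.

Finally, follow an integral curve of $\bar{\mathcal D}$ with $\tau=s$, for $0<s\le1$. Along it, $\Theta_1=0$ reads

$$\prod_{i=2}^K\Big(1-\frac si\frac d{ds}\Big)\bar m_1=0.$$

So $\bar m_1$ is a linear combination of $s^2,\dots,s^K$, and it is zero if $K=1$. But (10) gives $\bar m_1\ge cs$. Letting $s\to0$ yields the contradiction. □

### B.3. Main Proofs

*Proof of Theorem 3.1.* Put $\gamma=\beta-d/p$. For $y\in S$ and $r\ge1$, both $P$ and $Q_h$ give $B(y,rh)$ mass at most $C(rh)^d$, by (3) and (5). Hölder's inequality under an optimal coupling gives, along the admissible sequence,

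$$F_r(\mathcal Q(P_{y,h}),P_{y,h})\le Ch^{-d-1}(rh)^{d(1-1/p)}\,W_p(Q_h,P)\le Cr^dh^\gamma. \tag{11}$$

Fix $y\in S$ and take $t_j\to0$ with $P_{y,t_j}\to\nu$. For each $s>0$, admissibility provides levels $h_{n_j}$ with $h_{n_j}/t_j\to s$. By (11) and the continuity of $\mathcal Q$, we get $\mathcal Q(\nu_{0,s})=\nu_{0,s}$. So $\nu$ is exact.

By Proposition B.4, $d$ is an integer and $\nu$ is flat. Proposition B.3 now applies to $P_{y,t_j}$ with $\varepsilon_j=Ct_j^\gamma$. Since $y$ was arbitrary, $\beta^\star\ge\gamma$. □

*Proof of Proposition 3.2.* By Step 1 of Proposition B.4, no $\nu\in\mathcal R$ satisfies $\mathcal Q\nu=\nu$. By compactness, there are $r,c>0$ such that $F_r(\mathcal Q\nu,\nu)\ge c$ whenever $0\in\operatorname{supp}\nu$. Choose at least $ch^{-d}$ disjoint balls of radius $rh$ centered on $S$. Each supports a 1-Lipschitz function whose integral against $Q_h-P$ is at least $ch^{d+1}$. The sum of these functions is 1-Lipschitz, so $W_1(Q_h,P)\ge ch$. □

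## C. Proof of Theorem 3.3

We first compare $P$ with smooth patches. Let $0<\beta<\beta^\star$ be a non-integer. Near $y\in S$, write $P$ as a density on a graph over the tangent plane. Replace the graph function and the projected density by their Taylor polynomials of degrees $\lfloor\beta\rfloor+1$ and $\lfloor\beta\rfloor$, on a ball of fixed small radius. The resulting patches $\widetilde P^y$ lie in a compact family.

Put $R=\log(1/s)$. For small $s$, the blow-ups of $P$ and $\widetilde P^y$ at $(y,s)$ sat. the hypotheses of Lemma A.2, after enlarging $C_0$. Their $F_{R^2}$ distance is at most $Cs^\beta R^C$. Hence, for $j=K$ and $j=K+1$,

$$|T_s^{[j]}-\widetilde T_s^{[j]}|\le Cs^{1+\beta}\log^C(1/s)\quad\text{on }B(y,s\log(1/s)). \tag{12}$$

**Lemma C.1** (Attainable Order). *For every $r<1+b$ and $p<\infty$, we have $\|x(0)-T_h(x(h))\|_{L^p}=O(h^r)$.*

*Proof.* Lemma A.1(3) and $\|x'\|_{L^p}\le C$ give the bound $O(h)$. This settles the case $b=0$.

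Otherwise, evaluate (12) and Lemma A.3(1) at $Y+sZ$, with $y=Y$. The event $|Z|\ge\log(1/s)$ contributes less than any power of $s$, by Lemma A.1(3). Thus

$$\|T_s^{[K+1]}-T_s^{[K]}\|_{L^p(q_s)}\le Cs^{1+\min\{K,\beta\}}\log^C(1/s).$$

By (4),

$$x(0)-T_h(x(h))=(K+1)\int_0^h\big(T_s^{[K+1]}-T_s^{[K]}\big)(x(s))\,\frac{ds}s.$$

Apply Minkowski's inequality and let $\beta\uparrow\beta^\star$. □

**Lemma C.2** (Saturation). *If $\beta^\star>K$, then $W_p(Q_h,P)\ge ch^{K+1+d/p}$ for all small $h$.*

*Proof.* Let $y\in S$ be farthest from the origin, and put $e=-y/|y|$. Then $e$ is normal to $S$ and $A_e$ is positive definite. Take a non-integer $\beta\in(K,\beta^\star)$, and let $\pi$ be the projection onto the patch $\widetilde P^y$. Define

$$\mathsf E(x,s)=e\cdot\big(\widetilde T_s(x)-\pi(\widetilde T_s(x))\big).$$

This function is smooth up to $s=0$. By (6), the Taylor series of $\mathsf E(y+\tau e,s)$ contains $s^2\tau^{K-1}$ with coefficient $\frac12c_K\operatorname{tr}A_e^K\ne0$. So the lowest nonzero homogeneous part of $\mathsf E$ at $(y,0)$ has degree at most $K+1$. Hence $|\mathsf E(y+hz,h)|\ge ch^{K+1}$ for all $z$ in some fixed ball.

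Within $B(y,Ch)$, the patch and $S$ are $Ch^{1+\beta}$-close. Together with (12), this gives $\operatorname{dist}(T_h(y+hz),S)\ge ch^{K+1}$ for these $z$. The corresponding points have $q_h$-mass at least $ch^d$, which proves the claim. □

*Proof of Theorem 3.3.* The pathwise error dominates $W_p(Q_h,P)$. So Lemma C.1 shows that every supremum in the theorem is at least $1+b$.

Conversely, suppose $W_p(Q_h,P)=O(h^r)$ for every $p$ along an admissible sequence, with $r>1$. Theorem 3.1 with $p\to\infty$ gives $\beta^\star\ge r-1$. If $r>K+1$, then $\beta^\star>K$, and Lemma C.2 gives a contradiction for large $p$. Hence $r\le1+b$. □

## D. Proof of Theorem 4.1

### D.1. Empirical and Population Steps

**Lemma D.1.** *Let $h\le1$, $nh^d\ge1$ and $X=Y_1+hZ$. For every $p<\infty$,*

$$\|T_{n,h}(X)-T_h(X)\|_{L^p}\le Ch(nh^d)^{-1/2}.$$

*Consequently,*

$$W_p(Q_h,P)\le R_{n,p}(h)+Ch(nh^d)^{-1/2}. \tag{13}$$

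*Proof.* Put $\varrho_x(y)=\varphi_h(x-y)/q_h(x)$. Let $M_j^n$ and $M_j$ be the empirical and population posterior moments at $(X,h)$. By Jensen's inequality and exchangeability, both are bounded in every $L^k$. They satisfy

$$M_j^n-M_j=P_n\big[(\zeta^{\otimes j}-M_j)\varrho_X\big]-(M_j^n-M_j)\,P_n[\varrho_X-1]. \tag{14}$$

Restricting the integral for $q_h(X)$ to $B(Y_1,h)$ gives $\varrho_X(Y_1)\le Ch^{-d}e^{|Z|}$. Given $X$, the law of $Y_1$ is $\varrho_XP$. So either bracketed function $\xi$ in (14) satisfies, for $k\ge2$,

$$P\xi=0,\qquad \mathbb E\,(P|\xi|^2)^{k/2}\le Ch^{-dk/2},\qquad \mathbb E\,P|\xi|^k\le Ch^{-d(k-1)}. \tag{15}$$

The contribution of $Y_1$ to $P_n\xi$ has $L^k$ norm at most $C/(nh^d)$. The other terms are independent and centered given $X$. Rosenthal's inequality therefore gives $\|P_n\xi\|_{L^k}\le C(nh^d)^{-1/2}$. The first claim follows from (14), Lemma A.1(1) and Hölder's inequality.

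Finally, $T_h(X)$ has law $Q_h$, while $T_{n,h}(X)$ has law $\mathbb E\,\widehat Q_{n,h}$. Convexity of $W_p^p$ gives (13). □

### D.2. Fluctuations That the Step Cannot Remove

**Lemma D.2.** *Let $0<a'<a<1/d$, $h\le n^{-a}$ and $\ell=n^{-a'}$. For $p\ge2$ and large $n$,*

$$\frac{c\,\ell^d}{n}\le\ell^{\,2d(1-1/p)-2}R_{n,p}(h)^2+\big(R_{n,p}(h)/\ell\big)^p.$$

*Proof.* Fix $y_0\in S$ and let $\Phi(x)=(1-|x-y_0|/\ell)_+$. By (3), $\operatorname{Var}(P_n\Phi)\ge c\ell^d/n$. Up to an error smaller than every power of $1/n$, the difference $\widehat Q_{n,h}\Phi-P_n\Phi$ equals

$$G=\frac1n\sum_i\mathbb E_Z\Big[\big(\Phi(T_{n,h}(Y_i+hZ))-\Phi(Y_i)\big)1_{\{|Z|\le\log n\}}\Big].$$

We bound the effect on $nG$ of deleting one sample point $Y_k$. Let $w_k(x)$ be its empirical posterior weight. Consider $x$ within $h\log n$ of some $Y_i$ with $i\ne k$.

Any sample point with $|\zeta|\ge2\log n$ has weight at most $e^{-|\zeta|^2/4}$ at $x$. So the relevant moments are at most $\log^Cn$, with or without $Y_k$. In particular, the step sends $x$ to within $h\log^Cn\ll\ell$ of $Y_i$. The $i$-th summand of $nG$ is therefore at most $(h/\ell)\log^Cn$, and it vanishes unless $Y_i\in B(y_0,2\ell)$. The same bound holds for the $k$-th summand.

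Deleting $Y_k$ changes the $j$-th moment by $w_k(x)(\zeta_k^{\otimes j}-M_j^{-k})$, where $M_j^{-k}$ is computed without $Y_k$. So it changes the step by at most $h\log^Cn\,(w_k(x)+n^{-10})$. Moreover,

$$\sum_i\mathbb E_Z\,w_k(Y_i+hZ)=\int w_k(x)\sum_i\varphi_h(x-Y_i)\,dx=\int\varphi_h(x-Y_k)\,dx=1.$$

If $Y_k\notin B(y_0,3\ell)$, then $w_k\le n^{-10}$ in all nonzero summands. Altogether, deletion changes $nG$ by at most

$$(h/\ell)\log^Cn\,\big(1_{B(y_0,3\ell)}(Y_k)+n^{-9}\big).$$

The Efron–Stein inequality gives $\operatorname{Var}G=o(\ell^d/n)$. Therefore

$$\mathbb E\,|\widehat Q_{n,h}\Phi-P\Phi|^2\ge c\ell^d/n.$$

On the other hand,

$$|\Phi(x)-\Phi(y)|\le\ell^{-1}|x-y|\,1_{B(y_0,2\ell)}(y)+1_{\{|x-y|\ge\ell\}}.$$

Write $W_p=W_p(\widehat Q_{n,h},P)$. Integrating against an optimal coupling gives

$$|\widehat Q_{n,h}\Phi-P\Phi|\le C\ell^{\,d(1-1/p)-1}W_p+\min\{1,(W_p/\ell)^p\}.$$

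Square and take expectations. □

### D.3. Main Proof of Theorem 4.1

**Part 1.** Since $d>2$, the function $\beta\mapsto(1+\beta)/(2\beta+d)$ increases from $1/d$. If the bound failed, some admissible sequence would attain $\rho=(1+\beta)/(2\beta+d)$ for every $p$, with $\beta>b$. Put $a_0=1/(2\beta+d)$, so that $\frac12-\rho=a_0(\frac d2-1)$.

Fix $a\in(a_0,1/d)$, and suppose $h_n\le n^{-a}$ infinitely often. Apply Lemma D.2 with $a'\in(a_0,a)$. Since $\rho>1/d>a'$, its last term is negligible for large $p$. We obtain

$$a'\Big(\frac d2-1-\frac dp\Big)\le\frac12-\rho=a_0\Big(\frac d2-1\Big),$$

which is false for large $p$.

So $n\ge h_n^{-1/a}$ for all large $n$, and (13) gives

$$W_p(Q_{h_n},P)\le Ch_n^{\rho/a}+Ch_n^{1+(1/a-d)/2}.$$

As $a\downarrow a_0$, both exponents tend to $1+\beta$. Theorem 3.3 gives $\beta\le b$, a contradiction.

**Part 2.** It suffices to treat $p\ge2$. Take $h=n^{-1/(2b+d)}$, so that $h(nh^d)^{-1/2}=h^{1+b}$. Let $\Psi$ be the population map $x(h)\mapsto x(0)$, and put $\widetilde P=\Psi_\#(P_n*\varphi_h)$. Lemmas C.1 and D.1 give

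$$\big(\mathbb E\,W_p^p(\widehat Q_{n,h},\widetilde P)\big)^{1/p}=O(h^r)\qquad\text{for every }r<1+b.$$

It remains to compare $\widetilde P$ with $P$.

Since $\Psi_\#q_h=P$, we have $\widetilde P=gP$. Here $g$ is the conditional mean of $P_n\varrho_{X'}$ given $\Psi(X')$ and the sample, with $X'\sim q_h$ independent of the sample. By (15) and Rosenthal's inequality,

$$\mathbb E\,\|g-1\|_{L^p(P)}^p\le C(nh^d)^{-p/2}.$$

Take nested partitions of $S$ at dyadic scales $t$, with cells of diameter at most $Ct$ and mass at least $ct^d$ (Christ, 1990). Let the coarsest partition be trivial, and let $E_t$ average over cells. For each cell $A$, the number $\widetilde P(A)$ is an average of $n$ independent $[0,1]$-valued variables with mean $P(A)$. Hence, for $t\ge h$,

$$\mathbb E\,\|E_t(g-1)\|_{L^p(P)}^p\le C(nt^d)^{-p/2}.$$

The connected $C^1$ manifold $S$ is bi-Lipschitz to a smooth closed one, so we may work on the latter. Let $p'$ be conjugate to $p$, and let $\|\cdot\|_{-1,p}$ be the norm dual to $\|\nabla\Phi\|_{L^{p'}}$. The Poincaré inequality on balls gives $\|\Phi-E_t\Phi\|_{p'}\le Ct\|\nabla\Phi\|_{p'}$. Telescoping $\Phi$ over the partitions yields

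$$\|\widetilde P-P\|_{-1,p}\le Ch\|g-1\|_p+C\sum_{t\ge h}t\,\|E_t(g-1)\|_p.$$

Since $d>2$, the right side has $L^p$ norm at most $Ch(nh^d)^{-1/2}=Ch^{1+b}$.

Divol (2022, Proposition 2.8) shows that probability measures with densities at least $\theta$ on a smooth closed connected manifold satisfy $W_p(\nu,\nu')\le C\theta^{1/p-1}\|\nu-\nu'\|_{-1,p}$. Apply this to consecutive terms of $2^{-j}P+(1-2^{-j})\widetilde P$, $j\ge0$. Summing the geometric series gives $W_p(\widetilde P,P)\le C\|\widetilde P-P\|_{-1,p}$.

Thus $R_{n,p}(h)=O(h^r)$ for every $r<1+b$, and so $\rho_K(P)\ge(1+b)/(2b+d)$.

**Part 3.** For the stated sequence, both terms on the right of (13) are $O(h_n^{1+\beta})$. Theorem 3.1 gives $\beta^\star\ge\beta-d/p$. □
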